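# The Value of Additional Modalities For Causal Effect Estimation: Exact Local Minimax Rates in Generic Linear Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two conditionally independent proxies of full rank identify a linear causal effect under hidden confounding. This paper determines what further proxies are worth when they are high-dimensional. We consider $m\ge2$ modalities of dimension $d$ whose means, like the mean outcome, are linear in $r\ge2$ features of the confounder. The treatment effect is constant, the signal strength is fixed, and the noise within each modality is arbitrary with bounded covariance. At generic parameters, the local minimax error from $n$ samples has order
$$\min\{1,\ n^{-1/2}(1+d/n)^{k/2}\},$$
and we find the integer $k=k(m,r)$ for every $m$ and $r$. The sample size threshold is therefore $d^{k/(k+1)}$. Two modalities give $k=r$, while three or more give $k=2\log_{m-1}r+O(1)$. The lower bound holds for all estimators, even with Gaussian decoders.

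## 1 Introduction

Suppose that we want the effect of a drug on recovery, and that both depend on a patient's unrecorded state of health. Scans and clinical notes carry information about that state. Should the study also collect a third modality, such as wearable sensor data?

Deshpande et al. [1] propose multi-modal structural equations for such problems. They prove that three independent views identify the effect in the linear case, and they report empirical gains from additional modalities. Identification does not account for the value of a third view, because two views of full rank already suffice [2–4]. In fixed dimension, further views can only improve the constant in a root-$n$ rate.

Unstructured proxies, however, often have more coordinates than the study has individuals. The remedy suggested in [1] is to reduce their dimension first, for example by principal components. At fixed signal strength, principal components are inconsistent unless $d/n\to0$ [5].

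We show that in this regime the number of modalities determines the *exponent* of the sample complexity. The usable information lies in products of cross-covariances along paths that change modality at every step. Each step multiplies the variance by about $d/n$. Two modalities allow only two paths of each length, whereas three allow exponentially many, so much shorter paths suffice.

**Contributions.** For generic models with linear conditional means and a constant effect, we obtain three results: (1) the exact path length $k(m,r)$ that locally determines the effect; (2) matching upper and lower bounds on the local minimax error, for all $n$ and all $d\ge r$; (3) an estimator that needs only $m$ and $r$ and attains this rate in probability, with a slightly larger sample requirement when $k$ is even.

## 2 Background

**Notation.** We observe $n$ independent copies of $(x_1,\dots,x_m,t,y)$, with proxies $x_j\in\mathbb R^d$, treatment $t\in\{0,1\}$ and outcome $y\in\mathbb R$. The target is
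$$\tau=\mathbb E[y\mid \mathrm{do}(t=1)]-\mathbb E[y\mid \mathrm{do}(t=0)].$$
A property is *generic* if it holds outside the zero set of a nonzero polynomial. Constants $c,C>0$ never depend on $n$ or $d$. We write
$$\gamma=1+d/n,\qquad \rho_q=\min\{1,\ n^{-1/2}\gamma^{q/2}\}.$$

**Multi-Modal Structural Equations.** As in [1], a latent confounder $z$ generates the data according to
$$p(z)\,p(t\mid z)\,p(y\mid z,t)\prod_{j=1}^m p(x_j\mid z).\tag{1}$$
We leave the prior unrestricted, since any law on Euclidean space is a function of a Gaussian.

## 3 Causal Effect Estimation With High-Dimensional Proxies

### 3.1 Task Definition

Fix $m,r\ge2$. Let $h=h(z)\in\mathbb R^r$ be unknown features with mean zero and identity covariance. We make two assumptions.

- **(A1)** $\mathbb E[x_j\mid z]=\mu_j+B_jh$ and $\mathbb E[y\mid z,t]=\alpha+\tau t+\beta^\top h$.
- **(A2)** $\mathrm{Cov}(x_j\mid z)\preceq\kappa I_d$, $\ \mathbb E|h|^4\le\kappa$ and $\mathbb E(y-\mathbb Ey)^4\le\kappa$.

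The propensity score and the map $h$ may be nonlinear. The loadings need not be sparse. Within a modality, the noise may be non-Gaussian, correlated and dependent on $z$.

Let $L$ be the centered vector $(t,y)^\top$, and define
$$\Omega=\mathrm{Cov}(L),\qquad R=(a,b)=\mathrm{Cov}(h,L)\in\mathbb R^{r\times2},\qquad G_j=B_j^\top B_j .$$
The matrix $G_j$ records how strongly modality $j$ measures each direction of $h$. The parameter $\theta=(\Omega,R,G_1,\dots,G_m)$ ranges over the open set
$$\Theta=\{0<\Omega_{11}<1/4,\ \ \Omega\succ R^\top R,\ \ G_j\succ0\},$$
which does not depend on $d$. By (A1), $b=\tau a+\beta$ and $\Omega_{12}=\tau\Omega_{11}+a^\top\beta$. Hence
$$\tau=\frac{\Omega_{12}-a^\top b}{\Omega_{11}-|a|^2}.\tag{2}$$

For a closed ball $\mathcal N\subset\Theta$, let $\mathcal P_d(\mathcal N)$ be the set of models (1) that satisfy (A1)–(A2) and have parameter in $\mathcal N$. The *local minimax error* is
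$$\mathcal R(n,d)=\inf_{\hat\tau}\ \sup_{\mathcal P_d(\mathcal N)}\mathbb E|\hat\tau-\tau| .$$
The ball stays fixed as $n$ and $d$ grow. It says nothing about the directions of the loadings in $\mathbb R^d$.

**Healthcare.** Assumption (A1) covers the linear equations of [1]. It also covers deep decoders for images and notes whose means are linear in a shared layer $h$ of width $r$, when the outcome is linear in that layer and $t$.

**Genomics.** If $z$ labels one of $r+1$ subpopulations, take $h$ to be the whitened cluster indicators. Then (A1) holds for arbitrary decoders, provided the effect is the same in all subpopulations.

## 4 Path Moments for Causal Effect Estimation

### 4.1 Estimating Path Moments

A *word* is a sequence $w=j_1\cdots j_q$ of modalities in which adjacent letters differ. Put
$$G_w=G_{j_1}\cdots G_{j_q},\qquad S_w=R^\top G_wR,\qquad \Phi_q=(S_w)_{1\le|w|\le q}.$$
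By (2), we need the moment $S_\emptyset=R^\top R$ of the empty word. The other moments are observable. Write $x_0=L$ and $\Sigma_{ij}=\mathrm{Cov}(x_i,x_j)$. Conditional independence gives $\Sigma_{j0}=B_jR$, and $\Sigma_{ij}=B_iB_j^\top$ for distinct $i,j\ge1$. Therefore
$$S_w=\Sigma_{0j_1}\Sigma_{j_1j_2}\cdots\Sigma_{j_q0}.\tag{3}$$

To estimate (3), pair up the individuals and form the differences $\bar x_j=(x_j-x_j')/\sqrt2$. Split the pairs into $q+1$ equal batches. Estimate each factor $\Sigma_{ij}$ by averaging $\bar x_i\bar x_j^\top$ over its own batch, and let $\hat S_w$ be the product. This takes $O(nd)$ operations per word. The construction follows the path statistics of [6, 7].

**Lemma 1.** *If $|w|=q\ge1$ and $n\ge2q+2$, then $\mathbb E\|\hat S_w-S_w\|^2\le C\gamma^q/n$, uniformly over $\mathcal P_d(\mathcal N)$.*

**Proof:** Given $(z,z')$, the vectors $\bar x_0,\dots,\bar x_m$ are independent. For $j\ge1$, the conditional second moment of $\bar x_j$ is at most $C(1+|h-h'|^2)I$. So (A2) and Cauchy–Schwarz give
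$$\mathbb E[(f^\top\bar x_i)^2(g^\top\bar x_j)^2]\le C|f|^2|g|^2\qquad(i\ne j).$$
Apply the estimated factors, from right to left, to a unit vector $v_0\in\mathbb R^2$, obtaining $v_1,\dots,v_{q+1}$. The batches are independent, so each $v_l$ is unbiased and has bounded mean. The law of total covariance gives
$$\|\mathrm{Cov}(v_{l+1})\|\le C\|\mathrm{Cov}(v_l)\|+\frac Cn\mathbb E|v_l|^2,\qquad \mathbb E|v_l|^2\le C+d\|\mathrm{Cov}(v_l)\|.$$
By induction, $\|\mathrm{Cov}(v_{l+1})\|\le C\gamma^l/n$. Take $l=q$. ∎

### 4.2 The Required Path Length

Call $q$ *sufficient* if $\ker \mathrm d\Phi_q\subseteq\ker \mathrm dS_\emptyset$ at generic $\theta$. Ranks of polynomial matrices are generically constant. Thus, if $q$ is not sufficient, the inclusion fails at generic $\theta$.

Set $N_0=0$ and $N_{p+1}=2+(m-1)N_p$. Let $\ell\ge1$ be the integer with
$$N_\ell\le r<N_{\ell+1},$$
and write $N=N_\ell$. Define
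$$k(m,r)=\begin{cases}
2\ell&\text{if } m\le3\text{ and }2r\le mN,\\[2pt]
2\ell&\text{if } m\ge4\text{ and }\binom{mN+3-r}{2}\ge m\binom{N+1}{2}+3,\\[2pt]
2\ell+1&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1.** *For all $m,r\ge2$, the least sufficient length is $k(m,r)$.*

The proof is in Appendix A. It shows that the paths beginning in different modalities span subspaces in general position. The problem then reduces to counting the quadrics that contain a family of generic subspaces.

### 4.3 Optimal Rates

**Theorem 2.** *Let $m,r\ge2$, let $k=k(m,r)$, and let $\theta\in\Theta$ be generic. For every sufficiently small ball $\mathcal N$ centered at $\theta$ and every sufficiently large $\kappa$,*
$$c\,\rho_k\le\mathcal R(n,d)\le C\rho_k\qquad\text{for all }n\ge1,\ d\ge r.$$
*In particular, $\mathcal R(n,d)\to0$ if and only if $n/d^{k/(k+1)}\to\infty$. The lower bound holds already for linear Gaussian proxy and outcome equations with a logistic treatment equation.*

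**Proof:** *Upper bound.* Put $\Psi=(\Omega,\Phi_k)$. By Theorem 1 and (2), $\mathrm d\tau$ generically lies in the span of the differentials of the entries of $\Psi$. The Jacobian criterion then shows that $\tau$ is algebraic over the field these entries generate. Clearing denominators in its minimal polynomial gives a polynomial $f$, depending only on $m$ and $r$, such that
$$f(\tau,\Psi)=0\ \text{ on }\Theta,\qquad \partial_\tau f(\tau,\Psi)\ne0\ \text{ generically}.\tag{5}$$
By the implicit function theorem, $\tau=F(\Psi)$ on $\mathcal N$ for a smooth $F$. After a cutoff, $F$ is bounded and Lipschitz. Lemma 1 and the root-$n$ rate for $\Omega$ show that $F(\hat\Psi)$ has error at most $C\rho_k$. For $n<2k+2$, use a constant estimator.

*Lower bound.* Since $k-1$ is not sufficient, $\mathrm d|a|^2$ is generically nonzero on $\ker\mathrm d\Phi_{k-1}$. To see this, note that substituting $RA$ for $R$, with $A$ invertible, changes $\Phi_{k-1}$ by an invertible linear map. If $\mathrm d|a|^2$ vanished generically on the kernel, so would $\mathrm d|b|^2$ and $\mathrm d|a+b|^2$, and hence $\mathrm dS_\emptyset$.

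Choose a kernel direction that fixes $\Omega$ and along which the derivative $D$ of $S_\emptyset$ has $D_{11}\ne0$. By (2),
$$\dot\tau=\frac{\tau D_{11}-D_{12}}{\Omega_{11}-|a|^2}.$$
This vanishes for at most one value of $\Omega_{12}$. So, generically, $\mathrm d\tau$ is nonzero on the kernel of $\mathrm d(\Omega,\Phi_{k-1})$. The constant rank theorem gives, for all small $\eta>0$, a parameter $\theta'$ with
$$\Omega'=\Omega,\qquad\Phi_{k-1}(\theta')=\Phi_{k-1}(\theta),\qquad|\theta'-\theta|\le\eta,\qquad|\tau'-\tau|\ge c\eta.\tag{6}$$
Proposition 1 in Appendix B shows that (6) implies $\mathcal R(n,d)\ge c\rho_k$ in the stated Gaussian submodel. ∎

The estimator above uses $\mathcal N$ only to choose among the roots in (5). The data can make this choice instead.

**Theorem 3.** *There is an estimator, depending only on $m$ and $r$, with the following property. For generic $\theta$ and sufficiently small $\mathcal N$, its error is $O_P(\rho_k)$ uniformly over $\mathcal P_d(\mathcal N)$, provided that $n/d^{(2\ell+1)/(2\ell+2)}\to\infty$.*

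**Proof:** Appendix A.3 gives an explicit formula for $S_\emptyset$ in terms of $\Phi_{2\ell+1}$, which is smooth near the moments of a generic parameter. With Lemma 1 and (2), it yields a uniformly consistent pilot estimate of $\tau$. Return the real root of $f(\cdot,\hat\Psi)$ nearest to the pilot, or the pilot itself if there is none. With probability tending to one, $F(\hat\Psi)$ is the only root in a fixed neighborhood of $\tau$, so it is the root returned. ∎

When $k$ is odd, Theorem 3 covers the whole range in which consistency is possible.

## 5 Consequences for Multi-Modal Studies

For $m=2$ we have $N_p=2p$, and (4) gives $k=r$. For $m\ge3$ we have $2(m-1)^{\ell-1}\le r<4(m-1)^\ell$, so
$$k=2\log_{m-1}r+O(1).$$

| $k(m,r)$ | $r=2$ | $r=5$ | $r=10$ | $r=20$ | $r=50$ | $r=100$ |
|---|---|---|---|---|---|---|
| $m=2$ | 2 | 5 | 10 | 20 | 50 | 100 |
| $m=3$ | 2 | 3 | 5 | 6 | 9 | 11 |
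| $m=4$ | 2 | 2 | 4 | 5 | 6 | 8 |
| $m=5$ | 2 | 2 | 4 | 4 | 6 | 6 |
| $m=10$ | 2 | 2 | 2 | 4 | 4 | 4 |

**Adding Modalities.** For $r=20$, the threshold is $d^{20/21}$ with two modalities, $d^{6/7}$ with three, $d^{4/5}$ with five and $d^{2/3}$ with fourteen. Since $k\ge2$, no fixed number of modalities brings the generic threshold below $d^{2/3}$.

**Merging Modalities.** Deshpande et al. handle dependent proxies by concatenating them. Treating $x_2,\dots,x_m$ as one unstructured proxy leaves a two-modality problem with matrices $G_1$ and $G_2+\dots+G_m$. Its generic value of $k$ is again $r$. Concatenation can therefore cost a polynomial factor in sample size.

## 6 Related Work

**Causal Inference With Proxies.** Identification from two proxies is due to Kuroki and Pearl [2] and Miao et al. [3]. Deaner [4] studies the closest model to ours, with two growing sets of linear proxies, and gives conditions for root-$n$ inference. Recent work recovers categorical confounders by mixture learning [8], or learns proxies from a separate pool of multi-modal records [9]. Three views have a classical role in identifying latent distributions [10]. To our knowledge, earlier work does not determine how the rate for a causal effect depends on the number of modalities.

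**Estimation From Sublinear Samples.** Kong and Valiant [6] estimate explained variance from $o(d)$ samples, using paths through a single covariance matrix, and prove corresponding lower bounds. Related chains occur in higher-order influence functions [7]. Our paths involve several noncommuting matrices, and the main task is to find exactly which lengths are needed. Our lower bound uses the comparison with erasure channels of Polyanskiy and Wu [11, 12].

**Generic Latent Variable Models.** The binomial inequality in (4) is a block version of Ledermann's bound in factor analysis [13]. Carlini, Catalisano and Geramita [14] study quadrics through generic subspaces. We give a direct proof of the dimension bound that we need. The logarithmic path length has an analogue for generic hidden Markov models [15].

## 7 Discussion

**The Modalities Must Differ.** Genericity cannot be dropped from Theorem 2. Suppose that $G_1=\dots=G_m=G$ and that $(\Omega,R,G)$ is otherwise generic. Then $\mathcal R(n,d)\ge c\rho_r$ for every $m$ (Appendix B.4). Repeating one kind of measurement does not produce the logarithmic gain.

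**Limitations.** Our constants depend on $m$, $r$, $\kappa$ and $\mathcal N$, and they may be large. The lower bound concerns the whole class (A1)–(A2). Sparsity, known noise or informative non-Gaussian moments may permit faster rates. For even $k$, we do not determine whether the extra samples in Theorem 3 are necessary when $\mathcal N$ is unknown.

## 8 Conclusion

In generic linear structural equations with high-dimensional proxies, the number of modalities determines the local minimax exponent through (4). A third modality is unnecessary for identification, yet it reduces the required path length from $r$ to $2\log_2r+O(1)$.

## Appendix A. Proof of Theorem 1

### A.1 Paths Span Generic Subspaces

For a depth $p\ge0$, let $V^p=(V_0^p,\dots,V_m^p)$ be the following block matrix. The first block is $V^p_0=R$. For $j\ge1$, block $V_j^p$ lists the matrices $G_wR$ for which $1\le|w|\le p$ and $w$ begins with $j$. Let $V^p_{-j}$ be $V^p$ with block $j$ deleted, and let $V^{-1}_{-j}$ be empty. With a suitable ordering of columns,
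$$V_j^{p}=G_jV_{-j}^{p-1}.\tag{7}$$
Thus $V_j^p$ has $N_p$ columns and $V^p_{-j}$ has $N_{p+1}$ columns.

Cutting words in the middle gives two facts:

- $\Phi_{2p}$ lists exactly the entries of the off-diagonal blocks of $(V^p)^\top V^p$.
- $\Phi_{2p+1}$ adds exactly the entries of the matrices $(V^p_{-j})^\top G_jV^p_{-j}$.

**Lemma 2.** *Suppose that $N_p\le r$. Let $\mathcal O$ be a nonempty Zariski-open set of $r\times(mN_p+2)$ matrices that is invariant under invertible column operations within each block. Then $V^p\in\mathcal O$ for generic $\theta$.*

**Proof:** We use induction on $p$. The case $p=0$ is immediate. Since $V^p$ is polynomial in $(R,G_1,\dots,G_m)$, it suffices to find one example with symmetric, possibly singular, matrices $G_j$.

By the induction hypothesis, we can choose $\theta$ so that every $Y_j=V_{-j}^{p-1}$ has full column rank $N_p$. Put
$$F_j=G_jY_j(Y_j^\top G_jY_j)^{-1/2}.$$
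Then $F_jF_j^\top Y_j=G_jY_j$. By induction on word length, replacing every $G_j$ by $F_jF_j^\top$ leaves $V^p$ unchanged.

Since $\mathcal O$ is dense, a small perturbation puts $(R,F_1,\dots,F_m)$ in $\mathcal O$. Recompute the paths with $G_j=F_jF_j^\top$. By (7), $V_j^p=F_j(F_j^\top Y_j)$, and $F_j^\top Y_j$ is still invertible by continuity. Hence $V^p\in\mathcal O$. ∎

### A.2 Length $2\ell-1$ Is Not Sufficient

Call a symmetric block-diagonal matrix $D=\mathrm{diag}(D_0,\dots,D_m)$ *admissible* at depth $p$ if $u^\top Du'=0$ for all $u,u'\in\ker V^p$.

**Lemma 3.** *Suppose that every $V^{p-1}_{-j}$ has full column rank. The derivatives of $S_\emptyset$ along $\ker\mathrm d\Phi_{2p}$ are exactly the blocks $D_0$ of admissible matrices. If every $V^p_{-j}$ has full column rank, the same holds for $\ker\mathrm d\Phi_{2p+1}$.*

**Proof:** Write $V=V^p$. Along a direction in $\ker\mathrm d\Phi_{2p}$, the matrix
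$$D=\dot V^\top V+V^\top\dot V\tag{8}$$
is block diagonal and admissible, with $D_0=\dot S_\emptyset$.

Conversely, let $D$ be admissible, and let $\Pi$ project onto the row space of $V$. Since $(I-\Pi)D(I-\Pi)=0$, the matrix $\dot V=(V^\top)^+D(I-\Pi/2)$ solves (8). Its first block defines $\dot R$.

Fix $j$ and put $Y=V^{p-1}_{-j}$. Let $\dot Y$ consist of the corresponding columns of $\dot V$. By (7), we need a symmetric $\dot G_j$ with
$$\dot G_jY=Z,\qquad Z:=\dot V_j-G_j\dot Y.$$
Because $Y$ has full column rank, such a matrix exists whenever $Y^\top Z$ is symmetric. The entries of $Y^\top V_j$ lie in off-diagonal blocks of $V^\top V$, so (8) gives $\dot Y^\top V_j+Y^\top\dot V_j=0$. Therefore
$$Y^\top Z=-\dot Y^\top G_jY-Y^\top G_j\dot Y,$$
which is symmetric. By induction on word length, the direction $(\dot R,\dot G_1,\dots,\dot G_m)$ produces $\dot V$. This proves the first claim.

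For the second claim, write $V^p_{-j}=(Y,Y')$. The moments of length $2p+1$ with middle letter $j$ are the entries of $Y'^\top G_jY'$. If $(Y,Y')$ has full column rank, there is a symmetric $H_j$ with $H_jY=0$ and any prescribed symmetric value of $Y'^\top H_jY'$. Adding a suitable $H_j$ to $\dot G_j$ cancels the derivatives of these moments without changing $\dot V$. ∎

Take $p=\ell-1$. Since $N_\ell\le r$, Lemma 2 shows that every $V^p_{-j}$ generically has full column rank. An element of $\ker V^p$ is then determined by its component in block 1. So any $D_0$ can be canceled on $\ker V^p$ by a suitable $D_1$. By Lemma 3, length $2\ell-1$ is not sufficient.

### A.3 Length $2\ell+1$ Is Sufficient

From now on, $V=V^\ell$ and $W_j$ is the column space of $V_j$. By Lemma 2, we may treat $W_0,\dots,W_m$ as generic subspaces of dimensions $2,N,\dots,N$.

For $j=1,2$, the matrix $V_{-j}^\top G_jV_{-j}$ is part of $\Phi_{2\ell+1}$. It has rank $r$ and the same kernel as $V_{-j}$. Let $P_j$ project onto this kernel. Write $R^\top V_{-j}=(S_\emptyset,K_j)$, where $K_j$ is part of $\Phi_\ell$. Then $S=S_\emptyset$ solves
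$$(S,K_1)P_1=0,\qquad(S,K_2)P_2=0.\tag{9}$$

The difference of two solutions annihilates every $u\in\mathbb R^2$ for which $Ru$ lies in $\sum_{i\ge1,\,i\ne j}W_i$, for $j=1$ or $j=2$. Each of these two sums has dimension $\min\{r,(m-1)N\}\ge r-1$. Either both equal $\mathbb R^r$, or they are distinct hyperplanes that meet the generic plane $W_0$ in distinct lines. In both cases the vectors $u$ span $\mathbb R^2$. So (9) has a unique solution.

For estimated moments, symmetrize the estimate of $V_{-j}^\top G_jV_{-j}$ and let $P_j$ project off its top $r$ eigenvectors. Then solve (9) by least squares. The spectral gap and uniqueness make this procedure smooth near the true moments. Hence length $2\ell+1$ is sufficient.

### A.4 Length $2\ell$

By Lemma 3, length $2\ell$ is sufficient exactly when every admissible $D$ has $D_0=0$. This is a rank condition that is invariant under column operations within blocks. By Lemma 2, we may decide it for a generic matrix $V$.

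**Case 1: $m\le3$ and $2r\le mN$.** View $D_j$ as a bilinear form on $W_j$. View $\ker V$ as the set of tuples in $W_0\times\dots\times W_m$ that sum to zero. Let $u\in W_0$.

If $m=2$, then $W_1=W_2=\mathbb R^r$. Pairing $(u,-u,0)$ with $(u,0,-u)$ gives $D_0(u,u)=0$.

If $m=3$, then $3(r-N)\le r$, so $W_1^\perp,W_2^\perp,W_3^\perp$ are linearly independent. The pairwise intersections of $W_1,W_2,W_3$ therefore span $\mathbb R^r$. Write $u=e+f+g$ with
$$e\in W_1\cap W_2,\qquad f\in W_2\cap W_3,\qquad g\in W_1\cap W_3.$$
Pairing the tuples $(0,e,-e,0)$, $(0,0,f,-f)$ and $(0,g,0,-g)$ with one another gives $D_1(e,g)=D_2(e,f)=D_3(f,g)=0$. Pairing $(-u,e,f,g)$ with $(-u,g,e,f)$ now gives $D_0(u,u)=0$. So length $2\ell$ is sufficient in Case 1.

For the other cases, put $s=\dim\ker V=mN+2-r$. The kernel is the column space of a generic matrix with row blocks $T_0\in\mathbb R^{2\times s}$ and $T_j\in\mathbb R^{N\times s}$. Admissibility means $\sum_jT_j^\top D_jT_j=0$. Define
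$$\mathcal Q=\{Q=Q^\top:\ T_jQT_j^\top=0\text{ for }1\le j\le m\}.$$
A block $D_0$ extends to an admissible matrix exactly when $T_0^\top D_0T_0\perp\mathcal Q$. So length $2\ell$ is sufficient exactly when the restriction map $Q\mapsto T_0QT_0^\top$ has rank 3 on $\mathcal Q$.

**Lemma 4.** *For generic matrices $T_j$ of sizes $n_j\times s$, the symmetric solutions of the equations $T_jQT_j^\top=0$ form a space of dimension at most*
$$\max_{0\le g\le\lceil s/2\rceil}\ \sum_{i=0}^{g-1}\delta_i,\qquad\delta_i=2s-4i-1-\sum_j(n_j-i)_+ .$$

**Proof:** We may work over $\mathbb C$. Fix a rank $\nu$ and put $g=\lceil\nu/2\rceil$. The symmetric matrices of rank $\nu$ form a variety of dimension
$$\sum_{i<\nu}(s-i)\le\sum_{i<g}(2s-4i-1).$$
Fix such a $Q$. If $T_jQT_j^\top=0$, then the rows of $T_j$, taken modulo $\ker Q$, lie in an isotropic subspace of dimension $e=\min\{n_j,\lfloor\nu/2\rfloor\}$. These subspaces form a variety of dimension $e(\nu-e)-\binom{e+1}2$. The possible $T_j$ therefore have codimension at least
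$$(n_j-e)(\nu-e)+\binom{e+1}2=\sum_{i<g}(n_j-i)_+.$$
Thus the dimension of the set of pairs $(Q,(T_j))$ with $\operatorname{rank}Q=\nu$ exceeds that of the set of all tuples $(T_j)$ by at most $\sum_{i<g}\delta_i$. The fiber dimension theorem finishes the proof. ∎

**Case 2: $m\le3$ and $2r>mN$.** Since $N$ is even, $2s-mN\le2$. Apply Lemma 4 to $T_1,\dots,T_m$. We have $\delta_i\le2s-mN-1-(4-m)i\le1-i$. Hence $\dim\mathcal Q\le1$, and length $2\ell$ is not sufficient.

**Case 3: $m\ge4$.** Put $\Delta=\binom{s+1}2-m\binom{N+1}2$. The condition in (4) is $\Delta\ge3$.

If $s\le2N$, then $\Delta<0$ and every $\delta_i$ is negative. So $\mathcal Q=0$, and length $2\ell$ is not sufficient.

Let $s>2N$. Whether or not $T_0$ is included, $\delta_i$ is nondecreasing for $i\le N$ and positive for $N\le i<\lceil s/2\rceil$. The maximum in Lemma 4 is therefore attained at an endpoint. Without $T_0$, this gives $\dim\mathcal Q\le\Delta_+$, and counting equations gives equality. With $T_0$, the same argument shows that the kernel of the restriction map has dimension $(\Delta-3)_+$. The map thus has rank 3 exactly when $\Delta\ge3$.

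Together with A.2 and A.3, these cases prove Theorem 1. ∎

## Appendix B. The Statistical Lower Bound

In this appendix, $k\ge2$ is any fixed integer.

**Proposition 1.** *Let $\theta\in\Theta$, and suppose that (6) can be satisfied for all small $\eta>0$. For any closed ball $\mathcal N\subset\Theta$ centered at $\theta$ and all large $\kappa$, we have $\mathcal R(n,d)\ge c\rho_k$ for $n\ge1$ and $d\ge r$. The bound holds within the models (10) below.*

### B.1 A Gaussian Submodel

Choose a Bernoulli $t$ with variance $\Omega_{11}$. Let $y$ be linear in $t$ plus independent Gaussian noise, so that $\mathrm{Cov}(L)=\Omega$. Fix $\Lambda$ with $\Lambda I\succ G_j$ throughout $\mathcal N$. Given matrices $U_j\in\mathbb R^{d\times r}$, set
$$\begin{aligned}
h&=R\Omega^{-1}L+(I-R\Omega^{-1}R^\top)^{1/2}g_0,\\
\omega_j&=G_j^{1/2}h+(\Lambda I-G_j)^{1/2}g_j,\\
x_j&=U_j\omega_j+\xi_j,
\end{aligned}\tag{10}$$
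where the $g_j$ and $\xi_j$ are independent standard Gaussian vectors.

Given $t$, the pair $(h,y)$ is a nondegenerate Gaussian whose covariance does not depend on $t$. Hence $p(t\mid h)$ is logistic and $p(y\mid h,t)$ is linear Gaussian. With $z=h$, these conditionals define a model (1) that satisfies (A1), with $B_j=U_jG_j^{1/2}$.

Its effect is given by (2), whatever the $U_j$. For parameters near the center of $\mathcal N$, it belongs to $\mathcal P_d(\mathcal N)$ whenever all $U_j^\top U_j$ are close enough to $I$.

### B.2 Two Lemmas

**Lemma 5.** *A standard Gaussian $g$ can be coupled with a variable $M$ that has all moments finite, so that $|g|\le M$ and $\mathbb E[g^i\mid M]=\mathbb Eg^i$ for $i\le k$.*

**Proof:** Let $H(g)=(g^i-\mathbb Eg^i)_{i=1}^k$. Consider the convex cone of vectors $\mathbb E[f(g)H(g)]$, where $f\ge0$ is bounded with compact support. This cone is all of $\mathbb R^k$. Otherwise some nonzero polynomial with mean zero would be nonnegative.

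Combining the functions $f$ that represent the signed basis vectors, we obtain for each $v$ a function $f_v$ with
$$0\le f_v\le C|v|\,\mathbf 1_{[-C,C]},\qquad\mathbb E[f_vH]=-v.$$
Let $I_l$ be the indicator of $l-1<|g|\le l$, and let $v_l=\mathbb E[I_lH]$. For a large integer $l_0$, set
$$\chi_l=I_l+f_{v_l}\quad(l>l_0),\qquad\chi_{l_0}=1-\sum_{l>l_0}\chi_l.$$
Each $\chi_l$ is nonnegative, is supported in $[-l,l]$, and satisfies $\mathbb E[\chi_lH]=0$. Moreover, $\mathbb E\chi_l$ decays faster than any power of $l$. Take $\mathbb P(M=l\mid g)=\chi_l(g)$. ∎

The next lemma is the erasure comparison of [11, 12], specialized to our channel.

**Lemma 6.** *Let $P,Q$ be two laws of finitely many signs $(A_e)$. Let $\tilde x_e=\epsilon_eA_e+\xi_e$, with independent standard Gaussian noise. Let $E$ contain each index $e$ independently with probability $p_e=\min\{1,(\exp(4\epsilon_e^2)-1)/4\}$. Then*
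$$\mathrm{KL}(P_{\tilde x}\|Q_{\tilde x})\le\mathbb E_E\,\mathrm{KL}(P_{A_E}\|Q_{A_E}).$$

**Proof:** First consider one sign. Let $f_u$ be the output density when $\mathbb P(A=1)=u$. The second derivative of $\mathrm{KL}(f_u\|f_v)$ in $u$ is $\int(f_1-f_0)^2/f_u$. By convexity in $u$, this is at most $\exp(4\epsilon^2)-1$. The second derivative of the Bernoulli divergence is at least 4, and both divergences vanish to first order at $u=v$. Together with data processing, this shows that the channel contracts divergence by the factor $p_e$.

Write $\mathrm{KL}(Z)$ for the divergence between the two laws of $Z$. Let $Z$ be any collection of the other inputs and outputs. The chain rule gives
$$\mathrm{KL}(Z,\tilde x_e)\le(1-p_e)\mathrm{KL}(Z)+p_e\mathrm{KL}(Z,A_e).$$
Apply this to each index in turn. ∎

### B.3 Proof of Proposition 1

Fix a large constant $C_0$. If $d\le C_0n$, take $U_j^\top U_j=I$ and compare (10) with the model in which $y$ is replaced by $y+\eta t$. The effects differ by $\eta$, and the divergence between the samples is at most $Cn\eta^2$. Le Cam's two-point method with $\eta=c/\sqrt n$ proves the claim.

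Now let $d>C_0n$. Index the $md$ proxy coordinates by $u$, and let $j(u)$ be the modality of $u$. Draw the corresponding row of $U_{j(u)}$ as $\zeta_u^\top/\sqrt d$. The entries of the $\zeta_u$ are i.i.d. and bounded, and they match the first $k$ Gaussian moments. Lemma 5 provides such a law.

Let $\bar P_\theta$ be the law of the sample after averaging over the $U_j$. We will show that, for $\theta'$ as in (6),
$$\mathrm{TV}(\bar P_\theta,\bar P_{\theta'})\le C\sqrt{n/d}+C\eta\sqrt{1+n(n/d)^k}.\tag{11}$$

**Step 1: Reduction to signs.** Apply Lemma 5 independently to every coordinate of $g_0,\dots,g_m$, for every individual $i$. Reveal all the resulting variables $M$, together with the $L_i$. Call this information $\mathcal F$. It has the same law under both parameters.

Let $\lambda_i$ be a large constant times $1+|L_i|+\sum M$, where the sum runs over the variables of individual $i$. The $\lambda_i$ are i.i.d. with all moments finite. The numbers
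$$\alpha_{iu}=\zeta_u^\top\omega_{i,j(u)}/\lambda_i$$
lie in $[-\frac12,\frac12]$. They change by at most $C\eta$ when $\theta$ is replaced by $\theta'$.

Draw conditionally independent signs $A_{iu}$ with means $\alpha_{iu}$, and put $\epsilon_i=\lambda_i/\sqrt d$. Replace $x_{iu}=\epsilon_i\alpha_{iu}+\xi_{iu}$ by $\tilde x_{iu}=\epsilon_iA_{iu}+\xi_{iu}$. Given the latent variables, the divergence from the new entry to the old one is at most
$$\log(1+\chi^2)=\log\mathbb E\exp\{\epsilon_i^2(A-\alpha_{iu})(A'-\alpha_{iu})\}\le C\epsilon_i^4.$$
Here $A,A'$ are independent copies of $A_{iu}$, and the last step is Hoeffding's lemma. Summing over the $nmd$ entries gives expected divergence at most $Cn/d$. By Pinsker's inequality, this accounts for the first term in (11).

**Step 2: Reduction to a sparse graph.** Apply Lemma 6 conditionally on $\mathcal F$. The set $E$ is a bipartite graph between individuals and coordinates. Edge $(i,u)$ is present with probability at most $C\lambda_i^2/d$. Given $\mathcal F$, the signs in different components are independent, so their divergences add.

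Call a component *good* if it is a tree with at most $k$ individuals, and *bad* otherwise.

**Step 3: Good components contribute nothing.** The joint law of the signs in a component is determined by the means of their products over edge sets $J$. Up to factors of $\lambda_i$, these means are
$$\mathbb E\Big[\prod_{(i,u)\in J}\zeta_u^\top\omega_{i,j(u)}\ \Big|\ \mathcal F\Big].\tag{12}$$
If some coordinate has degree one in $J$, then (12) is zero. Otherwise every vertex of the forest $J$ has degree at most $k$. We may then replace the $\zeta_u$ and the conditioned variables $g$ by independent standard Gaussians without changing (12).

After this replacement, $\omega_{ij}$ has mean $G_j^{1/2}R\Omega^{-1}L_i$, and
$$\mathrm{Cov}(\omega_{ij},\omega_{ij'})=\Gamma_{jj'}-G_j^{1/2}R\Omega^{-1}R^\top G_{j'}^{1/2},\qquad
\Gamma_{jj'}=\begin{cases}G_j^{1/2}G_{j'}^{1/2}&j\ne j',\\ \Lambda I&j=j'.\end{cases}$$

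Wick's formula expands (12) by pairing all edges at each coordinate and some edges at each individual. Unpaired edges take the mean. Since $J$ is a forest, each term splits into paths that begin and end at individuals and visit at most $k-1$ coordinates. The value of a path is a product of the covariances above, with a mean at each end.

Expand each covariance into its two terms. The second term cuts the path and inserts $\Omega^{-1}$. Each uncut segment equals a power of $\Lambda$ times $S_w$, where $w$ is its sequence of modalities with consecutive repeats merged. Here $1\le|w|\le k-1$. So (12) depends on the parameter only through $\Omega$ and $\Phi_{k-1}$, and these agree by (6).

**Step 4: Bad components are rare.** The variables $g$ and $\zeta$ have the same law under both parameters. Given them, each sign contributes divergence at most $C\eta^2$. The total divergence is therefore at most $C\eta^2$ times the expected number of edges in bad components.

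Every such edge lies in a connected subgraph with $O(k)$ vertices that either has exactly $k+1$ individuals or contains a cycle. Indeed, if the component has more than $k$ individuals, grow the subgraph from the edge, one individual at a time. Otherwise, join the edge to a cycle by a path. The cycle and the path each have at most $2k+1$ vertices.

Consider a fixed graph with $v$ individuals, $v'$ coordinates and $e$ edges. Since the $\lambda_i$ have all moments, its expected number of copies is at most $Cn^vd^{v'-e}$. Connectedness gives $e\ge v+v'-1$, and a cycle gives $e\ge v+v'$. The expected number of edges in bad components is thus at most $Cn^{k+1}d^{-k}+C$. Pinsker's inequality now gives (11).

**Step 5: Conclusion.** Take $\eta=c\rho_k$ with $c$ small. For large $C_0$, the right side of (11) is at most $1/4$.

By Chebyshev's inequality, all $U_j^\top U_j$ lie in any fixed neighborhood of $I$ with probability at least $1-C/d$. Condition both priors on this event. They are then supported on $\mathcal P_d(\mathcal N)$, and the two sample laws have total variation distance at most $1/2$. The effect is constant under each prior, and its two values differ by at least $c\rho_k$. Le Cam's method completes the proof. ∎

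### B.4 Identical Modalities

Let $G_j=G$ for all $j$, and put $p=\lceil r/2\rceil-1$. Generically, $a$ and the columns of $GR,\dots,G^pR$ are linearly independent. For an example, take $a$ cyclic for $G$ and $b=G^pa$.

Choose $\phi$ orthogonal to these columns, with $\phi^\top a\ne0$. Set
$$Q=I+\eta\phi\phi^\top,\qquad R'=Q^{1/2}R,\qquad G'=Q^{-1/2}GQ^{-1/2}.$$
The matrix $Q^{-1}$ fixes $G^iR$ for $1\le i\le p$. Removing up to $p$ factors of $Q^{-1}$ from each end gives
$$R'^\top (G')^qR'=R^\top G(Q^{-1}G)^{q-1}R=R^\top G^qR\qquad(1\le q\le2p+1).$$
By (2), $\dot\tau$ is a nonzero multiple of $(\phi^\top a)\,\phi^\top(b-\tau a)$, which is generically nonzero. So (6) holds with $k=2p+2\ge r$. Proposition 1 gives $\mathcal R(n,d)\ge c\rho_r$. ∎
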